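\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\press}{\mathit{press}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\brew}{\mathit{brew}}
\newcommand{\off}{\mathit{off}}

\title{Between Reactive and Universal Safety:\\
The Growth of Smallest Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A violation of a reactive safety property is witnessed by one finite run,
and a violation of a universal safety property by a finite tree of runs.
We classify the regular properties between these extremes. For every
nontrivial regular universal safety property, the smallest counterexample
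of an $n$-state system has worst-case size $\Theta(n^d)$, for an integer
$d$, or $2^{\Theta(n)}$. The number of runs needed is either bounded or
$\Omega(n)$. The size is polynomial exactly if violations can be found by a
nondeterministic finite-state monitor that operates a fixed number of
instances of the system and may copy one instance onto another. The number
of runs is bounded exactly if no copying is needed. Both questions are
EXPTIME-complete for properties given as alternating parity tree automata,
and $d$ is computable in exponential time. For regular tree properties
that need not be safe, we give a coarser decidable classification by the
number of runs.
\end{abstract}

\section{Introduction}

Safety properties owe much of their usefulness to the form of their
counterexamples. A finite run can be found by a reachability analysis,
recognized by a monitor, and replayed as a test. For reactive systems, whose
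behavior is a tree of outputs that branches on the inputs, Ehlers and
Finkbeiner~\cite{EF} identified the tree properties for which one finite run
always suffices, and called them \emph{reactive safety} properties. In the
larger class of \emph{universal safety} properties~\cite{MT}, a
counterexample is an arbitrary finite tree.

The question behind~\cite{EF} is how much of branching-time safety can be
handled with linear-time methods. Its answer is exact for monitors that
follow one branch. A verifier, however, can operate several instances of a
system, as in self-composition~\cite{BDR}, and a tester can save a state and
return to it. In this paper, we determine which regular safety properties
can be checked by such means, and how large the counterexamples to the
remaining properties are.

Three requirements on a coffee machine show the possible cases. The machine
has the inputs $\press$ and $\wait$ and the outputs $\idle$, $\brew$ and
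$\off$.
\begin{itemize}
\item[$\psi_1$:] In every situation, pressing and waiting lead to different
outputs.
\item[$\psi_2$:] If the machine, left alone from the start, switches off,
then pressing at some earlier moment would have produced coffee.
\item[$\psi_3$:] Some input sequence keeps the machine from ever switching
off.
\end{itemize}
All three are universal safety properties, and none is a reactive safety
property. Two runs suffice to refute $\psi_1$. To refute $\psi_2$, one must
try the button at every moment before the machine switches off. This can
take $\Omega(n)$ runs of an $n$-state machine, but two instances are enough:
one waits, and before each step it is copied onto the other, which tries the
button. To refute $\psi_3$ for a machine that always switches off after
$n-1$ steps, one needs $2^{n-1}$ runs.

We prove that every regular universal safety property behaves like one of
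these examples. Either a bounded number of runs suffices, and the property
can be checked by self-composition. Or the number of runs is at least linear
and at most polynomial, and the property can be checked by self-composition
with copying. Or $2^{\Theta(n)}$ runs are needed, whatever method is used to
select them. In the first two cases, model checking is reachability in a
fixed power of the system, and for a nontrivial property the smallest
counterexamples have worst-case size $\Theta(n^d)$ for an integer $d$. The
case and the degree can be computed in exponential time from an alternating
parity tree automaton. A developer can thus learn from the specification
alone whether it admits a monitor, and how large its counterexamples can be.

The difficulty is that we maximize over systems but minimize over
counterexamples. A large counterexample without redundant parts gives no
lower bound: a system that contains it must also answer all other inputs, and
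these answers may reveal a cheaper violation. Our main step removes the
minimization. By compactness, a bounded number of levels of any tree
determines another tree that is at least as good in every context. Replacing
subtrees in this way for as long as the violation persists leaves a prefix
in which every node is indispensable. Such nodes can be counted by pumping
arguments.

\paragraph{Related work.}
Refutability by $k$ runs is the analogue, for systems that accept all
inputs, of $k$-safety for hyperproperties~\cite{CS}. Finkbeiner, Haas and
Torfah~\cite{FHT} construct canonical automata for properties that are known
to be $k$-safety for some $k$; we decide whether such a $k$ exists.
Achilleos, Francalanza and Xuereb~\cite{AFX} monitor a fragment of the
$\mu$-calculus over several executions and relate the number of executions
to the syntax of the formula. Linear and tree-like counterexamples for
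universal temporal logics are studied in~\cite{BEGL,CJLV}. Our
classification is semantic and covers all regular universal safety
properties.

The closest classification we know is the trichotomy of Lutz and
Sabellek~\cite{LS} for queries in the description logic $\mathcal{EL}$,
which rests on the depth and pathwidth of minimal witnesses. There, a witness
is itself a legal input, so the difficulty described above does not arise.
Smallest counterexamples and indispensable nodes correspond to certificate
complexity and sensitivity~\cite{Nisan}; see~\cite{AGS} for these measures
on regular word languages. Our growth patterns are modeled on those for the
ambiguity of automata~\cite{WS}. Lemma~\ref{lem:word} adapts the
factorization argument for the polynomial closure of word
languages~\cite{PW,PZ}. The extension beyond safety in
Section~\ref{sec:general} uses established techniques for boundedness
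problems~\cite{CL,VB}, in the game form due to Boja\'nczyk~\cite{Boj}.

\section{Preliminaries}

We refer to~\cite{GTW} for standard results on parity games, tree automata
and monadic second-order logic (MSO). Constants in asymptotic bounds may
depend on the property.

\medskip\noindent
{\bf Trees and systems.} Fix finite nonempty sets $I$ of inputs and $O$ of
outputs. A \emph{tree} is a function $\tau:I^*\to O$. Its subtree at the
node $u$ is given by $\tau_u(v)=\tau(uv)$. A \emph{system} is a finite
deterministic Moore machine with a total transition function. Its tree maps
each input sequence to the output of the state reached.

A \emph{prefix} is a finite, possibly empty, prefix-closed set
$W\subseteq I^*$. Its \emph{leaves} are its maximal nodes. Its
\emph{frontier} $\partial W$ consists of the minimal nodes outside $W$. The
\emph{Strahler number} of the empty prefix is $0$. For $W\neq\emptyset$,
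$\St(W)$ is the least $s\ge1$ such that all the prefixes
$\{v\mid xv\in W\}$, $x\in I$, have Strahler number at most $s$, and at most
one of them has Strahler number $s$. This number is monotone under
inclusion. Moreover,
\begin{equation}\label{eq:union}
\St(V\cup W)\le\St(V)+\St(W).
\end{equation}
This follows by induction, since for nonempty $V,W$ at most one child of the
root retains both Strahler numbers.

\medskip\noindent
{\bf Safety.} A \emph{property} $\psi$ is a set of trees. It is
\emph{nontrivial} if it contains some but not all trees. A
\emph{counterexample} for $\tau$ is a prefix $W$ such that no tree in $\psi$
agrees with $\tau$ on $W$. We call $\psi$ a \emph{universal safety property}
if every $\tau\notin\psi$ has a counterexample. Equivalently, $\psi$ is
closed in the product topology, in which the space of trees is compact.
Reactive safety~\cite{EF} asks for counterexamples with one leaf.

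\medskip\noindent
{\bf Types.} A property is \emph{regular} if an alternating parity tree
automaton accepts it. Given such an automaton for $\psi$, the \emph{type}
$\tp(\tau)$ is the set of states from which $\tau$ is accepted. Let $T$ be
the finite set of types that occur. We use three facts.
\begin{itemize}
\item There is a set $G\subseteq T$ such that $\tau\in\psi$ iff
$\tp(\tau)\in G$.
\item If $\tau(\epsilon)=o$ and $\tp(\tau_x)=a_x$ for $x\in I$, then
$\tp(\tau)$ depends only on these data. We denote it by
$o((a_x)_{x\in I})$.
\item The trees of type $a$ form a regular property. We can therefore fix a
tree $t_a$ of type $a$ that is the tree of a system.
\end{itemize}

\noindent
{\bf Contexts.} A \emph{context} is a tree in which one subtree has been
replaced by a hole. Its \emph{spine} consists of the position of the hole
and the outputs on the path to it. Its \emph{sides} are the finitely many
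subtrees that branch off this path. We write $C\tau$ and $CD$ for the result
of filling the hole of $C$ with a tree or a context. A context whose hole
has depth $h$ is a product of $h$ contexts with holes of depth one, called
its \emph{levels}. It is \emph{empty} if $h=0$.

Contexts act on types by $Ca=\tp(Ct_a)$. Contexts with two holes, at
incomparable nodes, act on pairs of types in the same way. Replacing a side
of type $a$ by $t_a$ changes neither the spine nor the action. We may
therefore assume that putting a fixed context on top of a system adds a
constant number of states.

\section{Counterexamples and Monitors}

We measure a counterexample by its number of nodes and by its number of
leaves. The latter is the number of runs needed to observe it.

\begin{defi}\label{def:growth}
For a universal safety property $\psi$, let $s_\psi(n)$ be the least number
such that every system with at most $n$ states that violates $\psi$ has a
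counterexample with at most $s_\psi(n)$ nodes. Define $r_\psi(n)$ in the
same way, counting leaves.
\end{defi}

\begin{defi}
A \emph{$k$-head monitor} is a nondeterministic finite-state machine with an
alarm state and $k$ heads, which start at the root of a tree. In each step,
it reads the outputs under its heads and changes its state. It may also move
one head to a child of its choice, or copy the position of one head to
another. It is \emph{copy-free} if it never copies. It \emph{detects} $\psi$
if the alarm state is reachable on exactly the trees outside $\psi$.
\end{defi}

A head is an instance of the system. The monitor sees only outputs and
cannot compare the positions of its heads. On a system with $n$ states, it
therefore defines a reachability problem with $O(n^k)$ configurations. Our
main result is the following.

\begin{theo}\label{thm:main}
Let $\psi$ be a nontrivial regular universal safety property.
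\begin{enumerate}
\item If some monitor detects $\psi$, then $s_\psi(n)=\Theta(n^d)$ for an
integer $d\ge0$, and $r_\psi(n)$ is $\Omega(n^{d-1})$ and $O(n^d)$.
Otherwise, both $s_\psi(n)$ and $r_\psi(n)$ are $2^{\Theta(n)}$.
\item If some copy-free monitor detects $\psi$, then $r_\psi$ is bounded.
Otherwise, $r_\psi(n)=\Omega(n)$.
\end{enumerate}
\end{theo}

The theorem is proved in Section~\ref{sec:regular}. We first record the
direct connections between monitors and counterexamples.

\begin{lem}\label{lem:monitor}
Let $\psi$ be regular. If a $k$-head monitor detects $\psi$, then
$s_\psi(n)=O(n^k)$. Some copy-free $k$-head monitor detects $\psi$ iff every
violating tree has a counterexample with at most $k$ leaves.
\end{lem}
\begin{proof}
The nodes visited by a computation that raises the alarm form a
counterexample, because the same computation exists on every tree with the
same outputs at these nodes. On a system, a shortest such computation
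repeats none of the $O(n^k)$ configurations. Without copying, the visited
nodes lie on $k$ paths.

For the remaining implication, let the monitor move its heads down level by
level, in directions that it guesses. It remembers which heads have taken
the same path. It also stores the set of assignments of types to the current
nodes that occur in some tree of $\psi$ with the outputs observed above
these nodes. This set can be updated: a new assignment is admitted iff, for
some types of the unvisited children, it yields an admitted assignment at
the parents. The monitor raises the alarm when the set is empty. It can do
so iff some counterexample lies on $k$ paths.
\end{proof}

\section{Regular Universal Safety Properties}\label{sec:regular}

Throughout this section, $\psi$ is a nontrivial regular universal safety
property.

\subsection{Critical Nodes}

A node $u$ is \emph{critical} in a tree $\tau\notin\psi$ if some replacement
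of the subtree at $u$ yields a tree in $\psi$. Ancestors of critical nodes
are critical, and every counterexample contains all critical nodes. The
critical nodes need not form a counterexample themselves. We show that,
after a change of the tree, they do so up to a bounded number of additional
levels.

Write $a\sqsubseteq b$ if $Ea\in G$ implies $Eb\in G$ for all contexts $E$.
This is a preorder on $T$, and contexts preserve it. A tree stays in $\psi$
when we replace finitely many disjoint subtrees by trees of larger or equal
type, as we can replace them one at a time.

\begin{lem}\label{lem:up}
There are a number $\ell\ge1$ and a function $\up$ from trees to types such
that $\tp(\tau)\sqsubseteq\up(\tau)$ for all $\tau$, and $\up(\tau)$ depends
only on the restriction of $\tau$ to $I^{<\ell}$.
\end{lem}
\begin{proof}
Fix $b\in T$. For every $a\not\sqsubseteq b$, choose a context $E_a$ with
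$E_aa\in G$ and $E_ab\notin G$. Then
\[
V_b:=\{\tau\mid\tp(\tau)\sqsubseteq b\}
=\bigcap_{a\not\sqsubseteq b}\{\tau\mid E_a\tau\notin\psi\}.
\]
As $\psi$ is closed and $T$ is finite, $V_b$ is open. The sets $V_b$ cover
the space of trees. By compactness, there is an $\ell$ such that each class
of trees with a common restriction to $I^{<\ell}$ is contained in a single
$V_b$. Let $\up$ map the class to such a $b$.
\end{proof}

For a prefix $W$, let $\tau[W]$ be obtained from $\tau$ by replacing the
subtree at each $u\in\partial W$ by $t_{\up(\tau_u)}$.

\begin{lem}\label{lem:critical}
Let $\tau$ be a tree.
\begin{enumerate}
\item If $\tau[W]\notin\psi$, then $W\cup\partial W\cdot I^{<\ell}$ is a
counterexample for $\tau$. In particular, $\tau\notin\psi$.
\item If $\tau\notin\psi$, there is a prefix $W$ such that
$\tau[W]\notin\psi$ and every node of $W$ is critical in $\tau[W]$. If
$\tau$ is the tree of an $n$-state system, we can choose
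$W\subseteq I^{<n|T|}$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\tau'$ agrees with $\tau$ on the set in the first claim, then
$\tau'[W]=\tau[W]$. By Lemma~\ref{lem:up}, $\tau'\in\psi$ would imply
$\tau'[W]\in\psi$. This proves the first claim.

Every counterexample $W$ for $\tau$ satisfies $\tau[W]\notin\psi$. Among all
prefixes with $\tau[W]\notin\psi$, choose one with the fewest nodes. If $u$
is a leaf of $W$, then $\tau[W\setminus\{u\}]$ is in $\psi$ and differs from
$\tau[W]$ only in the subtree at $u$. So the leaves of $W$, and hence all
its nodes, are critical in $\tau[W]$.

Now let $\tau$ be the tree of an $n$-state system. Suppose that $u$ is a
proper ancestor of $v\in W$, that both lead to the same state, and that the
subtrees of $\tau[W]$ at $u$ and $v$ have the same type. Put
\[
W'=(W\setminus uI^*)\cup\{uz\mid vz\in W\}.
\]
Since $\tau_u=\tau_v$, the tree $\tau[W']$ arises from $\tau[W]$ by
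replacing the subtree at $u$ by the subtree at $v$. Thus
$\tau[W']\notin\psi$, although $|W'|<|W|$. Hence every path of $W$ has at
most $n|T|$ nodes.
\end{proof}

\subsection{The Size of Counterexamples}

A \emph{conflict} is a pair $p=(a,b)$ of types with $b\not\sqsubseteq a$.
Thus some context $E$ has $Ea\notin G$ and $Eb\in G$. For a tree $\tau$ of
type $a$, let $N_p(\tau)$ be the set of nodes at which some replacement of
the subtree yields a tree of type $b$. These nodes become critical in
$E\tau$, so $N_p(\tau)$ is finite. It is prefix-closed and contains the
root. The set of critical nodes of a tree $\sigma\notin\psi$ is
\begin{equation}\label{eq:critical}
\bigcup_{b\in G}N_{(\tp(\sigma),b)}(\sigma).
\end{equation}

\begin{defi}
Let $p=(a,b)$ and $q=(a',b')$ be conflicts.
\begin{itemize}
\item We write $p\succeq q$ if $Ca'=a$ and $Cb'=b$ for some context $C$.
\item We call $p$ \emph{cyclic} if $Ca=a$ and $Cb=b$ for some nonempty
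context $C$.
\item We write $p\rhd q$ if $C(a,a')=a$ and $C(b,a')=C(a,b')=b$ for some
context $C$ with two holes.
\end{itemize}
We call $\psi$ \emph{expansive} if $p\rhd p$ for some conflict $p$.
\end{defi}

The relation $\succeq$ is a preorder that contains $\rhd$, and
$p\rhd q\succeq q'$ implies $p\rhd q'$. If $\psi$ is not expansive, then
$p\rhd q$ therefore forces $q$ to lie strictly below $p$. In that case, let
the \emph{degree} $d(p)$ be the largest lower bound derivable by the rules
\[
\begin{array}{ll}
d(p)\ge0, & d(p)\ge d(q)\ \text{ if }p\succeq q,\\[2pt]
d(p)\ge1\ \text{ if $p$ is cyclic},\qquad
& d(p)\ge d(q)+1\ \text{ if }p\rhd q.
\end{array}
\]
It is finite, because each use of the last rule descends strictly in
$\succeq$. Let $d$ be the largest degree of a conflict.

\begin{lem}\label{lem:lower}
If $\psi$ is expansive, then $r_\psi(n)\ge2^{\Omega(n)}$. Otherwise,
$s_\psi(n)=\Omega(n^d)$ and $r_\psi(n)=\Omega(n^{d-1})$.
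\end{lem}
\begin{proof}
Let $p=(a,b)$. If $C$ witnesses $p\rhd p$, put $\sigma_0=t_a$ and
$\sigma_{j+1}=C(\sigma_j,\sigma_j)$. By sharing the two copies, we obtain
$\sigma_m$ from a system with $O(m)$ states. This tree has type $a$, and
$N_p(\sigma_m)$ contains $2^m$ pairwise incomparable nodes.

In the other case, we use induction on a derivation of $d(p)\ge k$. For each
$m\ge1$, we construct a system with $O(m)$ states whose tree has type $a$
and whose set $N_p$ contains at least $m^k$ nodes, at least $m^{k-1}$ of
them pairwise incomparable. For $d(p)\ge0$, take $t_a$. If $C$ witnesses
that $p$ is cyclic, take $C^mt_a$. For the other two rules, let $\sigma'$ be
the tree constructed for $q$. If $C$ witnesses $p\succeq q$, take
$C\sigma'$. If $C$ witnesses $p\rhd q$, put $\sigma_0=t_a$ and
$\sigma_{j+1}=C(\sigma_j,\sigma')$. Then $N_p(\sigma_m)$ contains copies of
$N_q(\sigma')$ in $m$ disjoint subtrees, all generated by one system for
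$\sigma'$.

In both cases, adding a context $E$ with $Ea\notin G$ and $Eb\in G$ makes
these nodes critical. Every counterexample then contains them.
\end{proof}

\begin{lem}\label{lem:upper}
Suppose that $\psi$ is not expansive, and let $p=(a,b)$ be a conflict.
Uniformly over all trees $\tau$ of type $a$, the prefix $N_p(\tau)$ has
bounded Strahler number and has $O(h^{d(p)})$ nodes of depth less than $h$.
\end{lem}
\begin{proof}
We use induction along the strict part of $\succeq$. Let $C_u$ be the
context obtained by removing the subtree of $\tau$ at $u$. Say that $u$
\emph{carries} $q=(\tp(\tau_u),b')$ if $C_ub'=b$. Such a $q$ is a conflict
with $p\succeq q$. The part of $N_p(\tau)$ rooted at $u$ is the union of the
sets $N_q(\tau_u)$ over the at most $|T|$ conflicts carried by $u$.

Let $P\subseteq N_p(\tau)$ be the set of nodes that carry some
$q\succeq p$. It contains the root and is prefix-closed. Suppose that
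$u\in P$ carries $q\succeq p$, and that a node $v$ incomparable with $u$
carries $q'$. Make holes at $u$ and $v$, and insert at $u$ a context that
witnesses $q\succeq p$. The result witnesses
\begin{equation}\label{eq:fork}
p\rhd q'.
\end{equation}
As $\psi$ is not expansive, $q'\not\succeq p$. Hence $P$ has no two
incomparable nodes and is a finite path.

Every other node of $N_p(\tau)$ lies at or below some $v\in\partial P$. The
conflicts carried by $v$ are strictly below $p$, so the induction hypothesis
applies to them. Together with~\eqref{eq:union}, this bounds the Strahler
numbers of the parts rooted in $\partial P$. The path $P$ adds at most one.

It remains to count the nodes of depth less than $h$. The children of the
last node of $P$ carry conflicts of degree at most $d(p)$, so their parts
contribute $O(h^{d(p)})$ nodes. If $P$ consists of the root, we are done.
Otherwise $p$ is cyclic, so $d(p)\ge1$, and $P$ contributes at most $h$
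nodes. There are at most $h|I|$ further nodes of $\partial P$ of depth less
than $h$. Each has a sibling in $P$, so by~\eqref{eq:fork} it carries only
conflicts of degree at most $d(p)-1$. Their parts contribute
$O(h\cdot h^{d(p)-1})$ nodes in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Lemma~\ref{lem:critical} gives $r_\psi(n)\le s_\psi(n)\le2^{O(n)}$. If
$\psi$ is expansive, both functions are $2^{\Theta(n)}$ by
Lemma~\ref{lem:lower}, and no monitor detects $\psi$ by
Lemma~\ref{lem:monitor}.

Suppose that $\psi$ is not expansive. For $\tau\notin\psi$, take $W$ from
Lemma~\ref{lem:critical}(2). We apply~\eqref{eq:critical} and
Lemma~\ref{lem:upper} to $\tau[W]$. If $\tau$ is the tree of an $n$-state
system, this gives $|W|=O(n^d)$, and Lemma~\ref{lem:critical}(1) yields a
counterexample for $\tau$ with $O(n^d)$ nodes. The lower bounds are those of
Lemma~\ref{lem:lower}. For arbitrary $\tau\notin\psi$, we obtain
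from~\eqref{eq:union} that $\St(W)\le s$ for a constant $s$.

We construct a monitor with heads $1,\dots,s+1$ and one spare head. It
guesses $a\notin G$, calls $\mathit{check}(a,1)$, and raises the alarm if
the call succeeds. With head $i$ at the node $u$, the procedure
$\mathit{check}(a,i)$ chooses one of two actions.
\begin{itemize}
\item It reads the outputs on $uI^{<\ell}$, by repeatedly copying head $i$
to the spare head and moving the latter. It succeeds if $\up(\tau_u)=a$.
\item If $i\le s$, it guesses $y\in I$ and types $a_x$ with
$\tau(u)((a_x)_{x\in I})=a$. For each $x\ne y$, it copies head $i$ to head
$i+1$, moves that head to $ux$, and calls $\mathit{check}(a_x,i+1)$. If all
these calls succeed, it moves head $i$ to $uy$ and continues as
$\mathit{check}(a_y,i)$.
\end{itemize}
At most $s+1$ calls are open at any time, so finitely many states suffice.
In a successful computation, the nodes at which the second action is taken
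form a prefix $W$ with $\tp(\tau[W])\notin G$. Then $\tau\notin\psi$ by
Lemma~\ref{lem:critical}(1). Conversely, if $\tau[W]\notin\psi$ and
$\St(W)\le s$, the monitor succeeds by guessing the types in $\tau[W]$ and
choosing for $y$ a child of largest Strahler number in $W$.
\end{proof}

\subsection{The Number of Runs}

The number of runs is governed by a different pattern. It describes a
violation that can be repaired at any repetition of a loop, by changing only
outputs off the loop.

\begin{defi}
A \emph{ladder} consists of a conflict $(a,b)$ and two contexts $C,C'$ with
the same spine such that $Ca=a$, $Cb=b$ and $C'a=b$.
\end{defi}

We use the factorization forest theorem~\cite{Simon,Kuf}. Given a morphism
from words to a finite monoid $M$, every nonempty word has a factorization
tree of height at most $3|M|$. The leaves of this tree are the letters, and
each inner node is the concatenation of its children. An inner node either
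has two children, or has more children that are all mapped to the same
idempotent.

\begin{lem}\label{lem:word}
If there is no ladder, there is a constant $K$ with the following property.
In every context $C$, one can select at most $K$ levels such that
$C'a\sqsubseteq Ca$ for all $a\in T$ and all contexts $C'$ that have the
same spine and the same selected levels as $C$.
\end{lem}
\begin{proof}
The empty context needs no selection. View any other context as the word of
its levels, and map it to its action in the monoid $M$ of functions
$T\to T$. We select at most $2^h$ levels by induction on the height $h$ of a
factorization tree, so that $K=2^{3|M|}$ suffices.

A single level is selected. If $C=C_1C_2$, take the selections for both
factors. Then $C_1'C_2'a\sqsubseteq C_1C_2'a\sqsubseteq C_1C_2a$.

Otherwise $C=C_1DC_2$, where $C_1$ and $C_2$ are the first and the last
factor, and $C_1$, $D$ and $C_2$ all act as the same idempotent $e$. Take
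the selections for $C_1$ and $C_2$. For $C'=C_1'D'C_2'$ and $a_0\in T$, put
$a=e(a_0)$ and $b=C_1D'a$. The induction hypothesis gives
$C'a_0\sqsubseteq b$. Both $a$ and $b$ are in the image of $e$, so $C_1D$
fixes them. The context $C_1D'$ has the same spine and maps $a$ to $b$. As
there is no ladder, $(a,b)$ is not a conflict. Thus
$C'a_0\sqsubseteq b\sqsubseteq a=Ca_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Suppose that there is a ladder, and choose $E$ with $Ea\notin G$ and
$Eb\in G$. The tree $EC^mt_a$ violates $\psi$ and is generated by a system
with $O(m)$ states. For $1\le j\le m$, the tree $EC^{j-1}C'C^{m-j}t_a$ is in
$\psi$ and differs from it only in the sides of the $j$th copy of $C$. Every
counterexample therefore has a leaf in the sides of each copy. So
$r_\psi(n)=\Omega(n)$, and no copy-free monitor detects $\psi$.

Now suppose that there is no ladder. By Lemma~\ref{lem:monitor}, it suffices
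to give every $\tau\notin\psi$ a counterexample with a bounded number of
leaves. Take $W$ from Lemma~\ref{lem:critical}(2) and put $\sigma=\tau[W]$.
If $W$ is empty, then $I^{<\ell}$ is a counterexample. Assume it is not.

Let $w$ be a leaf of $W$, write $\sigma=C\sigma_w$, and apply
Lemma~\ref{lem:word} to $C$. Changing a side at an unselected level
preserves the violation, so such a side has no critical node. Since all
nodes of $W$ are critical, $W$ branches at most $K$ times on the path to
$w$. Hence $W$ has at most $|I|^K$ leaves.

Call the leaves and branching nodes of $W$ \emph{special}. There are at most
$2|I|^K$ of them. The other nodes of $W$ form at most $2|I|^K$ paths, each
ending just above a special node. Each such path is the spine of a context
in $\sigma$ whose sides are rooted in $\partial W$. Apply
Lemma~\ref{lem:word} to each of these contexts. Let $B$ consist of the nodes
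of $\partial W$ that are children of special nodes or roots of sides at
selected levels. The size of $B$ is bounded independently of $\tau$. By
changing one context at a time, we see that a tree violates $\psi$ whenever
it agrees with $\sigma$ on $W$ and has the same subtrees as $\sigma$ at $B$.

Finally, let $\tau'$ agree with $\tau$ on $W\cup B\cdot I^{<\ell}$. For
$u\in B$, we have $\tp(\tau'_u)\sqsubseteq\up(\tau_u)=\tp(\sigma_u)$. If
$\tau'$ were in $\psi$, it would remain so after replacing these subtrees by
those of $\sigma$, contrary to the preceding paragraph. So
$W\cup B\cdot I^{<\ell}$ is a counterexample for $\tau$. It has at most
$|I|^K+|B||I|^\ell$ leaves.
\end{proof}

\section{Detecting the Growth Class}

We first turn the patterns of Section~\ref{sec:regular} into an algorithm.
We then drop the safety assumption, and end with examples.

\subsection{Universal Safety Properties}

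We assume that $I$ and $O$ are listed explicitly in the input.

\begin{theo}\label{thm:decide}
Given an alternating parity tree automaton for a universal safety property
$\psi$, it is EXPTIME-complete to decide whether $r_\psi$ is bounded, and
also to decide whether $s_\psi$ is polynomially bounded. The degree $d$ of
Theorem~\ref{thm:main} is computable in exponential time. Hardness already
holds for nondeterministic safety automata.
\end{theo}
\begin{proof}
For each set of states, an emptiness test for an alternating parity
automaton of polynomial size decides whether it is a type. We thus obtain
$T$, $G$ and the tables of the functions $o:T^I\to T$ in exponential time.
If $\psi$ is trivial, both $r_\psi$ and $s_\psi$ are zero. Otherwise, by the
proof of Theorem~\ref{thm:main}, we must test for ladders and for
expansiveness, and compute the degrees. We do this in time polynomial in the
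size of the tables.

Consider the graph on $T^2$ with an edge from $(a,b)$ to $(Ca,Cb)$ for every
one-level context $C$. Reachability in this graph determines the conflicts,
the relation $\succeq$, and the cyclic conflicts. Next, consider the graph
on $T^3$ with an edge from $(a_1,a_2,a_3)$ to $(Ca_1,Ca_2,C'a_3)$ for all
one-level contexts $C,C'$ with the same spine. A conflict $(a,b)$ belongs to
a ladder iff $(a,b,b)$ is reachable from $(a,b,a)$.

To test $(a,b)\rhd(a',b')$, split the required context at the last common
ancestor of its holes. We search for a pair $(a_1,b_1)$ reachable from
$(a,b)$, a pair $(a_2,b_2)$ reachable from $(a',b')$, and a context $D$ with
two holes of depth one, such that a single context maps
\[
\bigl(D(a_1,a_2),\,D(b_1,a_2),\,D(a_1,b_2)\bigr)
\quad\text{to}\quad(a,b,b).
\]
The last condition is again reachability on $T^3$. If $\psi$ is not
expansive, iterating the four rules yields the degrees.

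For hardness, we reduce from universality of nondeterministic automata on
finite binary terms, which is EXPTIME-complete~\cite{Seidl}. Let
$I=\{0,1\}$, and let $O$ consist of the binary and nullary symbols. A tree
encodes the term obtained by cutting each path at its first nullary symbol.
Let $\xi$ contain the trees whose term is infinite. Let $\varphi$ contain
these trees and those whose term is finite and accepted by the given
automaton. Put
\[
\psi=\{\tau\mid\tau_0\in\varphi\text{ or }\tau_1\in\xi\}.
\]
A nondeterministic safety automaton of polynomial size accepts $\psi$: it
guesses an infinite path of binary symbols or simulates the given automaton.
If the latter is universal, then $\psi$ contains all trees. Otherwise, fix a
system for some $\tau_0\notin\varphi$, and let $\tau_1$ encode a complete
binary term of height $m$, using $O(m)$ states. All $2^m$ leaves of this
term are critical, so $r_\psi$ and $s_\psi$ grow exponentially.
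\end{proof}

\subsection{Arbitrary Regular Properties}\label{sec:general}

Without safety, a violation may be visible only on infinite runs. A set of
infinite paths \emph{refutes} $\tau$ if no tree in $\psi$ agrees with $\tau$
along all of them. Let $r_\psi(n)$ be the number of paths needed in the
worst case for violating systems with at most $n$ states, and let it be
$\infty$ if finitely many do not suffice. By compactness, this agrees with
Definition~\ref{def:growth} for universal safety properties.
Lemma~\ref{lem:up} is no longer available, and we obtain coarser bounds.

\begin{theo}
For every regular property $\psi$, exactly one of the following holds, and
it is decidable which:
\begin{enumerate}
\item $r_\psi$ is bounded;
\item $n^{\Omega(1)}\le r_\psi(n)\le n^{O(1)}$;
\item $2^{n^{\Omega(1)}}\le r_\psi(n)\le2^{O(n)}$;
\item $r_\psi(n)=\infty$ for all sufficiently large $n$.
\end{enumerate}
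\end{theo}
\begin{proof}
We may assume that $\psi$ is nontrivial.

\emph{Derivations.} A set of paths starting at $u$ \emph{excludes}
$Z\subseteq T$ if no tree with a type in $Z$ agrees with $\tau_u$ along
them. Call $Z$ \emph{simple} at $u$ if one path excludes it. A \emph{cover}
of $Z$ at $u$ is a family $(Z_x)_{x\in I}$ such that
$\tau(u)((a_x)_{x\in I})\in Z$ implies $a_x\in Z_x$ for some $x$. A nonempty
set of paths excludes $Z$ iff the largest sets that it excludes at the
children form a cover.

A \emph{derivation} for $Z$ at $u$ labels a finite subtree rooted at $u$
with nonempty sets. The root has label $Z$, and the labels of the leaves are
simple. At an inner node, the labels of the children form a cover, where a
missing child counts as $\emptyset$. Thus $k\ge1$ paths suffice to refute
$\tau$ iff $G$ has a derivation at the root with at most $k$ leaves.

These notions are MSO-definable. We can therefore decide whether some
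violating tree has no derivation for $G$. If so, some system has none, and
case~4 holds. Assume from now on that every violating tree has one.

\emph{Two costs.} At each inner node of a derivation, one child may be
declared \emph{free}. The \emph{cost} is the largest number of steps to
non-free children along a path. For the \emph{first cost}, a free child must
be the only child. For the \emph{second cost}, there is no restriction. The
cost of a violating tree is the least cost of a derivation for $G$ at its
root. With suitable free children, a derivation with $k$ leaves has first
cost less than $k$ and second cost at most $\log_2k$.

Conversely, a derivation of first cost $m$ has at most $|I|^m$ leaves. On an
$n$-state system, we can shorten a derivation, without raising its cost,
until no pair of a state and a label repeats on a path. Its height is then
at most $h=n2^{|T|}$, so it has $2^{O(n)}$ leaves. If its second cost is
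$m$, it has at most $(h|I|+1)^m$ leaves, because a leaf is determined by the
depths and directions of its non-free steps.

It now suffices to prove two claims for each of the costs. First, if it is
unbounded on violating trees, then for every $m$ some violating system of
size polynomial in $m$ has cost at least $m$. Second, its boundedness is
decidable.

\emph{Small systems.} An \emph{option} for a nonempty set $Z$ that is not
simple at $u$ is a cover together with a permitted choice of at most one
free child. Every such cover has a nonempty component. Annotate each node
with its simple sets and, for every option, with a \emph{reply} $x$ such
that $Z_x\ne\emptyset$. This gives an edge from $Z$ at $u$ to $Z_x$ at $ux$,
of weight $0$ if the child is free and weight $1$ otherwise. A \emph{thread}
is a path of edges starting from $G$ at the root. It is \emph{complete} if
it ends in a simple set.

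A violating tree has cost at least $m$ iff it has an annotation in which all
complete threads have weight at least $m$. Indeed, following the replies
through a derivation gives a complete thread whose weight is at most the
cost of the derivation. Conversely, choose each reply to maximize the weight
plus the least cost of a derivation for $Z_x$ at $ux$, taken as $\infty$ if
there is none. Along an edge, this least cost then drops by at most the
weight, and it is $0$ for simple sets.

The annotated violating trees form a regular property. Let $\mathcal K$ be a
nondeterministic parity automaton for it in which every state accepts some
tree. Extend $\mathcal K$ to guess, at every node and for every $Z$, a
number in $\{0,\dots,m\}$. The number must be $m$ for $G$ at the root, must
be $0$ for simple sets, and may drop by at most the weight along each edge.
Such numbers exist iff all complete threads have weight at least $m$. The
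extended automaton has $O((m+1)^{2^{|T|}})$ states. If it accepts a tree, it
accepts one generated by a system with at most that many states, by
positional determinacy. This proves the first claim.

\emph{Boundedness.} Builder and Tester play the following game. A position
consists of a state of $\mathcal K$ and a family of \emph{active} sets. The
game starts in the initial state, with only $G$ active. Builder picks a
transition of $\mathcal K$, and thereby an annotation. Tester picks a
direction and some of the edges in that direction that leave active sets.
Their targets become the new active sets. Tester wins a play if
\begin{itemize}
\item[(a)] no thread of picked edges has infinite weight, and
\item[(b)] the sequence of states is rejecting, or at some time an active
set is annotated as simple.
\end{itemize}
This is a finite game with an $\omega$-regular winning condition. Its winner
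is computable and has a finite-memory strategy. We show that Tester wins iff
the cost is bounded.

Fix a finite-memory winning strategy for Tester, with $N$ pairs of a
position and a memory state. If a thread of picked edges had weight greater
than $N2^{|T|}$, two of its edges of weight $1$ would leave the same set at
the same such pair. Builder could repeat the moves between them forever,
contradicting~(a). Now let Builder follow an accepting run on any annotated
violating tree. By~(b), Tester picks a complete thread, and its weight is at
most $N2^{|T|}$. So the cost is bounded.

Conversely, suppose that all costs are less than $m$. Consider the variant
in which Tester picks only directions, and wins if the states are rejecting
or some complete thread along the play has weight less than $m$. A winning
strategy for Builder would describe an annotated violating tree of cost at
least $m$. By determinacy, Tester wins the variant. In the original game,
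let him choose the same directions. Let $w_j(Z)$ be the least weight of a
thread that reaches $Z$ in round $j$. He picks an edge of weight $w$ from
$Z$ to $Z'$ iff $w_{j+1}(Z')=w_j(Z)+w<m$. The active sets are then those
with $w_j(Z)<m$, and every picked thread has weight less than $m$. Both~(a)
and~(b) hold.
\end{proof}

\subsection{Examples}

We return to the coffee machine. For each of its properties, we can take the
type of a tree to be its root output together with a bit for membership.
Property $\psi_1$ is refuted by two runs, so it has no ladder. For $\psi_2$,
let $a=(\idle,0)$ and $b=(\idle,1)$. Let $C$ and $C'$ have the root output
$\idle$ and the hole at $\wait$. At $\press$, let $C$ output $\idle$ and let
$C'$ output $\brew$. This is a ladder. The test in the introduction visits
$O(n)$ nodes, so both $r_{\psi_2}$ and $s_{\psi_2}$ are $\Theta(n)$. For
$\psi_3$, the context with root output $\idle$ and holes at both children
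witnesses $(a,b)\rhd(a,b)$.

Our last example shows that the integer exponents for $s_\psi$ do not carry
over to $r_\psi$. It uses the square-root trade-off between the number and
the length of blocks that is familiar from distance automata~\cite{Simon2}.

\begin{theo}\label{thm:fraction}
There is a regular universal safety property $\psi$ with
$r_\psi(n)=\Theta(n^{3/2})$.
\end{theo}
\begin{proof}
Let $I=\{0,1\}$ and $O=\{0,1,\#,\$\}$. Call a tree \emph{finished} if the
output $\$$ occurs on the path $0^\omega$. Its \emph{positions} are the
nodes of this path before the first $\$$. They are divided into blocks: a
block starts at the first position and at each position with output $\#$. A
position $u$ is \emph{marked} if $u1$ has output $1$. A tree is \emph{blank}
if it is finished and has no marked position. It is \emph{good} if it is
unfinished, or if some block is entirely marked and every block has a marked
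position.

The \emph{rows} of a finished tree are its subtrees at the nodes $u1$, for
its positions $u$. Let $\psi$ contain the unfinished trees, and the finished
trees in which every row is good or blank and some row is good. This
property is MSO-definable, and every violation has a counterexample.

A finished tree of an $n$-state system has fewer than $n$ positions. If some
row is neither good nor blank, $O(n)$ runs show this. In any other violating
tree, all rows are blank, and it suffices to show that none is good. One run
determines the positions of the tree, and one run per row determines the
blocks of that row. In each row, we then inspect all marks of a shortest
block or one mark of every block, whichever is cheaper. This takes at most
$\sqrt n$ runs per row, and $O(n^{3/2})$ in total.

For the lower bound, take $m^2$ identical blank rows, each with $m$ blocks
of $m$ positions. A system with $O(m^2)$ states generates such a tree.
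Suppose that a prefix has fewer than $m$ leaves in some row. It then misses
all marks of one block of that row and some mark of every block. Setting the
missed marks makes the row good and yields a tree in $\psi$. So every
counterexample has at least $m^3$ leaves.
\end{proof}

\section{Conclusion}

Reactive safety is the one-run case of a decidable classification of all
regular universal safety properties. Self-composition applies exactly when a
bounded number of runs suffices. Self-composition with copying applies
exactly when counterexamples have polynomial size, and every other such
property needs exponentially many runs. This lower bound concerns evidence
obtained by executing the system. An algorithm that inspects the state graph
can be much faster, as it is for $\psi_3$.

We have determined the exact exponent for the size of counterexamples, but
in general the exponent for the number of runs only up to one.
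Theorem~\ref{thm:fraction} shows that fractional values occur. We leave open
whether polynomially many runs always have a rational growth exponent, and
whether it can be computed.

\end{document}
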